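# The Brockett decentralized stabilization problem without a common clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying decentralized gain $K(t)=\mathrm{diag}(k_i(t))$ presupposes that all control stations read the same time. This paper asks whether they have to. Each station is given its own real-analytic clock, with an arbitrary offset and an unknown drifting rate. The designer knows only bounds on the rates and their derivatives, and these bounds may be arbitrarily loose. For plants with at least two scalar channels whose product $CB$ is an irreducible H-matrix, we show that periodic memoryless gains can stabilize the plant for all such clocks if and only if it is stabilizable and detectable. Unstable zeros and unstable decentralized fixed modes are allowed. For arbitrary $CB$, one controller state per irreducible block of the plant suffices to approach the best decay rate of linear decentralized controllers with a perfect common clock.

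## I. Introduction

Brockett [1] asked when the system
$$\dot x=\Big(A+\sum_{i=1}^m B_iK_i(t)C_i\Big)x$$
can be made asymptotically stable by a choice of time-dependent gains. The feedback is decentralized, since each station reads only its own output. Yet all stations share one piece of information, the time $t$. We study what remains possible when they do not.

### A. Background and relevant literature

Sun [2] showed that a minimum-phase plant for which $CB$ is a Hurwitz H-matrix is stabilized by all sufficiently large diagonal gains. That conclusion is insensitive to timing, but it concerns plants for which constant gains also work.

Time variation is indispensable for linear controllers when the plant has an unstable decentralized fixed mode [3]. Anderson and Moore [4] showed that periodic controllers can remove such modes. Later work [5]–[7] identified the quotient fixed modes as the remaining obstruction. These designs use a common time base.

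There is a reason to suspect that they must. A station that sees a fixed mode has to signal through the plant to a station that can act on it, and the plant blocks this path at the frequency of the mode. Periodic gains avoid the blockage by modulating at one station and demodulating at the other. If the relative phase is unknown, so is the sign of the resulting loop gain. If the two frequencies differ, this gain averages to zero.

### B. Solutions proposed in this paper

We show that a higher-order interaction between the stations survives for all offsets and rates, and we use it for stabilization. For scalar channels and any prescribed clock bounds of the form (2) below, we prove the following.

- If $m\ge2$ and $CB$ is an irreducible H-matrix, unsynchronized memoryless gains can stabilize every stabilizable and detectable plant. They can give any decay rate if the plant is minimal. The same holds for generic $CB$.
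- For every plant, unsynchronized linear controllers have the same infimal exponent as synchronized ones. At most one station in each irreducible block needs memory, and one state is enough.

Section II states the problem and Section III develops the tools. Section IV proves the main result. Section V gives examples and comparisons, and Section VI concludes.

## II. Problem formulation

Consider the plant
$$\dot x=Ax+\sum_{i=1}^mB_iu_i,\qquad y_i=C_ix, \tag{1}$$
with $x\in\mathbb R^n$ and scalar $u_i,y_i$. Let $B$ have columns $B_i$ and $C$ have rows $C_i$. Write $N_i=B_iC_i$ and $CB=(g_{ij})$.

At time $t$, the clock of station $i$ shows $\phi_i(t)$ and has rate $r_i=\dot\phi_i$. For $\rho\ge1$, let $\mathcal K_\rho$ be the set of smooth $\phi=(\phi_1,\dots,\phi_m)$ with
$$\dot\phi_i(t)\ge 1/\rho,\qquad |\phi_i^{(q)}(t)|\le q!\,\rho^q\qquad(q\ge1,\ t\in\mathbb R). \tag{2}$$
These clocks are real-analytic. They include all $\phi_i=r_it+\tau_i$ with $r_i\in[1/\rho,\rho]$ and arbitrary $\tau_i$. For large $\rho$, the rates may also vary widely and quickly.

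Below, *periodic* means smooth and $2\pi$-periodic. A *memoryless* station uses
$$u_i=k_i(\phi_i(t))\,y_i$$
with $k_i$ periodic. A *first-order* station uses a scalar state and periodic coefficients:
$$\dot\xi_i=z_i(\phi_i)\xi_i+\alpha_i(\phi_i)y_i,\qquad u_i=k_i(\phi_i)y_i+\beta_i(\phi_i)\xi_i .$$
The controllers *achieve the exponent $\lambda$ on $\mathcal K_\rho$* if, for some $M$, the closed-loop transition matrix satisfies
$$\|\Phi(t,s)\|\le Me^{\lambda(t-s)}\qquad\text{for all }t\ge s,\ \phi\in\mathcal K_\rho .$$

**Problem 1.** Given the plant and $\rho$, which exponents can be achieved on $\mathcal K_\rho$? Under what matrix conditions do memoryless stations suffice?

## III. Preliminaries and supporting results

### A. Notations

A *signal* is a smooth matrix function of $\phi(t)$ and finitely many of its derivatives, periodic in each $\phi_i$. Signals are bounded, and their time derivatives are signals. All estimates $O(\cdot)$ are uniform in $t$ and $\phi\in\mathcal K_\rho$.

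The set $\mathcal K_\rho$ is invariant under time shifts. Modulo $2\pi$, it is compact for locally uniform convergence of all derivatives.

For a square signal $F$, let $\Phi_F$ be the transition matrix of $\dot x=Fx$, and put
$$\Lambda(F)=\inf_{T>0}\frac1T\log\sup_{\phi\in\mathcal K_\rho}\|\Phi_F(T,0)\| .$$
By subadditivity, this is also the limit as $T\to\infty$, and every exponent above $\Lambda(F)$ is achieved.

If $f$ depends periodically on an auxiliary angle, $\langle f\rangle$ is its mean, $\tilde f=f-\langle f\rangle$, and $\hat f$ is the zero-mean primitive of $\tilde f$. We write $F_\nu\rightharpoonup F$ if the $F_\nu$ are uniformly bounded and $\int_0^t(F_\nu-F)\to0$, uniformly in $\phi$ and locally uniformly in $t$. Frequency parameters are positive integers. The symbol $\oplus$ denotes a block diagonal matrix.

### B. Special matrices and the blocks of the plant

**Definition 1.** Distinct stations $i_1,\dots,i_l$, with $l\ge2$, form a *regular cycle* if their principal submatrix of $CB$ is nonsingular and its nonzero entries are exactly the diagonal entries and $g_{i_2i_1},\dots,g_{i_li_{l-1}},g_{i_1i_l}$.

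For $l=2$, this means a nonsingular $2\times2$ principal submatrix without zero entries.

The matrix $CB$ is *irreducible* if its directed graph is strongly connected. It is an *H-matrix* if $|g_{ii}|d_i>\sum_{j\ne i}|g_{ij}|d_j$ for some positive weights $d_j$ and all $i$. All principal minors of an H-matrix are nonzero, and a shortest directed cycle of length at least two has no chord. Hence every irreducible H-matrix with $m\ge2$ has a regular cycle.

Choose a maximal chain $0=E_0\subset E_1\subset\dots\subset\mathbb R^n$ of subspaces invariant under $A,N_1,\dots,N_m$. We call the quotients $E_s/E_{s-1}$ the *blocks* of the plant. Each block is irreducible: the induced maps have no nontrivial common invariant subspace.

Station $i$ is *active* on block $s$ if $N_i$ induces a nonzero map there. Invariance then forces
$$B_i\in E_s\setminus E_{s-1},\qquad C_iE_{s-1}=0. \tag{3}$$
So each station is active on at most one block, and passing to a block does not change the $g_{ij}$ of its active stations. The stations on a closed walk in the graph of $CB$ are all active on the same block, because the corresponding product of the $N_i$ has nonzero trace.

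A block without active stations is *inert*. Let $\lambda_*$ be the largest real part of an eigenvalue of $A$ on an inert block, with $\lambda_*=-\infty$ if there is none. These eigenvalues play the role of the quotient fixed modes of [7].

### C. Averaging along one clock

The next lemma adapts classical averaging to our clocks. Part (d) is the usual bracket approximation; see [8].

**Lemma 1.** The following hold for signals.

(a) If $S$ and $S^{-1}$ are signals, then $F^S:=S^{-1}(FS-\dot S)$ satisfies $\Lambda(F^S)=\Lambda(F)$.

(b) If $F_\nu\rightharpoonup F$, then $\limsup\Lambda(F_\nu)\le\Lambda(F)$.

(c) If $F(\sigma)$ depends periodically on an angle $\sigma$, then $F(\nu\phi_i)\rightharpoonup\langle F\rangle$.

(d) With $Z_\nu=\sqrt{2\nu}\,(X\cos\nu\phi_i+Y\sin\nu\phi_i)$,
$$\limsup_{\nu\to\infty}\Lambda(F+Z_\nu)\le\Lambda\big(F+r_i^{-1}[Y,X]\big).$$

*Proof.* Part (a) is a bounded change of coordinates. For (b), integration by parts in
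$$\Phi_{F_\nu}(T,0)-\Phi_F(T,0)=\int_0^T\Phi_F(T,t)(F_\nu-F)\Phi_{F_\nu}(t,0)\,dt$$
gives uniform convergence for each $T$. Part (c) follows from
$$\frac{d}{dt}\,\frac{\hat F(\nu\phi_i)}{\nu r_i}=\tilde F(\nu\phi_i)+O(1/\nu).$$
For (d), put $R=\sqrt{2/\nu}\,r_i^{-1}(X\sin\nu\phi_i-Y\cos\nu\phi_i)$. Then $(F+Z_\nu)^{I+R}=F+Z_\nu R+O(\nu^{-1/2})$, and $Z_\nu R\rightharpoonup r_i^{-1}[Y,X]$. ∎

### D. Control from a single station

Following Anderson and Moore [4], we first use time-varying gains to make the plant controllable and observable from one channel. Here one choice must work for all clocks.

**Lemma 2.** Suppose the plant is a single block and $N_1\neq0$. There are trigonometric polynomials $k_j^0$ such that $F=A+\sum_jk_j^0(\phi_j)N_j$ satisfies, for every $\phi\in\mathcal K_\rho$,
$$C_1\Phi_F(t,0)x\equiv0\ \Rightarrow\ x=0,\qquad \eta\,\Phi_F(0,t)B_1\equiv0\ \Rightarrow\ \eta=0 .$$

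*Proof.* Fix an integer $L\ge3\rho^2$ and set
$$k_j^\infty(\theta)=\sum_{q\ge1,\ q\equiv j\ (\mathrm{mod}\ m)}2^{-q}\cos(L^q\theta).$$
We claim that if $f_0,\dots,f_m\in C^1[0,1]$ and $f_0+\sum_jk_j^\infty(\phi_j)f_j=0$, then all $f_j$ vanish.

Multiply this identity by $h\cos(L^q\phi_j)$, where $q\equiv j$ and $h\in C_c^\infty(0,1)$, and integrate. For $q'\ne q$, put $\omega=L^{\max(q,q')}$. The phases $\Psi=L^q\phi_j\pm L^{q'}\phi_{j'}$ satisfy $|\dot\Psi|\ge\omega/(2\rho)$ and $|\ddot\Psi|\le4\rho^2\omega$. One integration by parts bounds their contribution by $O(2^{-q'}L^{-q})$. The phases $L^q\phi_j$ and $2L^q\phi_j$ contribute $O(L^{-q})$. Thus
$$2^{-q-1}\int_0^1hf_j\,dt=O(L^{-q}).$$
Letting $q\to\infty$ gives $f_j=0$ for $j\ge1$, and then $f_0=0$.

Let $x(t)$ be a nonzero solution for the gains $k_j^\infty$. The rows $w$ with $wx\equiv0$ on $[0,1]$ form a proper subspace. Differentiating $wx$ and using the claim shows that this subspace is invariant under $A$ and every $N_j$. It is therefore zero, so $C_1x\not\equiv0$ on $[0,1]$. The adjoint equation is treated in the same way.

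Sufficiently long partial sums of the $k_j^\infty$ have the same two properties. Otherwise a convergent subsequence of offending clocks and unit initial vectors would contradict what we just proved. ∎

Station 1 cannot evaluate $k_j^0(\phi_j(t))$, so it faces an unknown time-varying plant. The next result handles this by the enlargement technique of Jurdjevic and Kupka [9]. It also uses a Goh-type transformation [10] and the rank argument of Silverman and Meadows [11].

**Proposition 1.** Let $F_1,F_2,U,V$ be signals that are real-analytic in $t$, where $F_1$ is $d\times d$ and $d\ge1$. Suppose that for every $\phi\in\mathcal K_\rho$,
$$U(t)\Phi_{F_2}(t,0)z\equiv0\Rightarrow z=0,\qquad \eta\,\Phi_{F_2}(0,t)V(t)\equiv0\Rightarrow\eta=0. \tag{4}$$
Then the infimum of
$$\Lambda\begin{pmatrix}F_1+Z(\phi_1)&\alpha(\phi_1)U\\ \beta(\phi_1)V&F_2\end{pmatrix} \tag{5}$$
over periodic matrices $Z$ and periodic scalars $\alpha,\beta$ is $-\infty$.

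*Proof.* Let $\lambda_0$ be the infimum and put $F=F_1\oplus F_2$. The terms added to $F$ in (5) form a module over the periodic functions of $\phi_1$. By Zorn's lemma, it lies in a module $\mathcal L$ of signals that is maximal subject to
$$\Lambda(F+Y)\ge\lambda_0\qquad\text{for all }Y\in\mathcal L .$$
By Lemma 1(d) and maximality, $\mathcal L$ is closed under $\{X,Y\}:=r_1^{-1}[X,Y]$.

Let $X\in\mathcal L$ be strictly block lower or strictly block upper triangular, and define
$$DX=\tfrac{d}{dt}(X/r_1)+[X/r_1,F].$$
For periodic $a=a(\phi_1)$, put $S=I+aX/r_1$. The product of two matrices with the block shape of $X$ vanishes, and $XFX=0$. Hence, for $Y\in\mathcal L$,
$$(F+Y+a\,DX)^S=F+Y-a'X+a\{Y,X\}+\tfrac12a^2\{\{Y,X\},X\}.$$
The right side lies in $F+\mathcal L$. By Lemma 1(a) and maximality, $DX\in\mathcal L$.

Start from the lower triangular element with block $V_0=V$, and let $V_q$ be the block obtained by applying $D$ a total of $q$ times. The functions $\Gamma_q(t)=\Phi_{F_2}(0,t)V_q(t)\Phi_{F_1}(t,0)$ satisfy $\Gamma_{q+1}=\frac d{dt}(\Gamma_q/r_1)$. If $\eta V_q(0)=0$ for all $q$, then every derivative of $\eta\Gamma_0$ vanishes at $0$. Analyticity and (4) give $\eta=0$.

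So the columns of the $V_q(0)$ span the second block. By compactness and shift invariance, there are finitely many columns $v_a$ of the signals $V_q/r_1$ for which $W_c=\sum_av_av_a^T$ is uniformly positive definite. Starting from $U$, we likewise obtain rows $w_b$ for which $W_o=\sum_bw_b^Tw_b$ is uniformly positive definite. Brackets with constant matrices $Z\oplus0$ show that $\mathcal L$ contains
$$X_a=\begin{pmatrix}0&0\\v_ae_1^T&0\end{pmatrix},\qquad Y_b=\begin{pmatrix}0&e_1w_b\\0&0\end{pmatrix}.$$
Since $X_aY_bX_a=(w_bv_a)X_a$,
$$\tfrac12\sum_{a,b}\{\{\{X_a,Y_b\},X_a\},Y_b\}=r_1^{-3}\Big(-\mathrm{tr}(W_cW_o)\,e_1e_1^T\ \oplus\ W_cW_o\Big).$$

Subtract $\mu$ times this element from $F$. The result is block diagonal, and along its second block
$$\tfrac d{dt}\big(z^TW_c^{-1}z\big)\le c\|z\|^2-2\mu\rho^{-3}z^TW_oz,$$
with $c$ independent of $\mu>0$. This block decays arbitrarily fast for large $\mu$. Subtracting a large multiple of $I_d\oplus0$ then does the same for the first block. Hence $\lambda_0=-\infty$. ∎

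### E. An interaction that needs no synchronization

**Lemma 3.** Let $l\ge2$, and let $b_j,c_j$ $(1\le j\le l)$ be column and row signals. Suppose $c_jb_j=1$, and $c_ib_j=0$ unless $i=j$ or $i\equiv j+1\pmod l$. With $c_{l+1}=c_1$, put
$$P_j=b_jc_j,\qquad\gamma=\prod_{j=1}^lc_{j+1}b_j,\qquad w=r_1^{-4}\prod_{j=3}^lr_j^{-2},$$
$$Q=(I-P_1)P_2(I-P_1),\qquad H=(\mathrm{tr}\,Q)P_1-Q .$$
Then, for every signal $F$ and all periodic $a_j=a_j(\phi_j)$,
$$\inf_{k_j\text{ periodic}}\Lambda\Big(F+\sum_{j=1}^lk_j(\phi_j)P_j\Big)\le\Lambda\big(F+a_1a_2^2\cdots a_l^2\,w\gamma H\big).$$

*Proof.* We use induction on $l$.

*The case $l=2$.* Put $\sigma=\nu^2\phi_1$, $\tau=\mu\nu\phi_2$, $p=\cos\sigma+a_1\sin2\sigma$ and $\kappa=\varepsilon^{-3/2}a_2$. Choose
$$k_1=\varepsilon\nu^2\,\partial_\sigma p,\qquad k_2=\nu\kappa\cos\tau .$$
Each gain is a periodic function of its own clock. We let $\nu\to\infty$, then $\mu\to\infty$, then $\varepsilon\to0$. The constants in each error term may depend on parameters whose limits are taken later.

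Put $\delta=\varepsilon p/r_1$. The change of coordinates $e^{\delta P_1}$ turns the closed loop into $F'+k_2E$. Here $F'=F+O(\varepsilon)$ depends on $\nu$ only through $\sigma$, and
$$E=P_2+uP^++vP^-,\qquad u=e^{-\delta}-1,\quad v=e^\delta-1,$$
where $P^+=P_1P_2(I-P_1)$ and $P^-=(I-P_1)P_2P_1$.

Take means and primitives in $\sigma$, and put $R=k_2\hat E/(\nu^2r_1)=O(1/\nu)$. Then
$$\dot R=k_2\tilde E-\mu\kappa\frac{r_2}{r_1}\sin\tau\,\hat E+O(1/\nu).$$
So the change $I+R$ gives $k_2\langle E\rangle+T+O(1/\nu)$, with
$$T=F'+\frac{\kappa^2\cos^2\tau}{r_1}\Big([\langle E\rangle,\hat E]+\tilde E\hat E\Big)+\mu\kappa\frac{r_2}{r_1}\sin\tau\,\hat E .$$
Finally, $S=\exp\big(\kappa\sin\tau\,\langle E\rangle/(\mu r_2)\big)$ removes $k_2\langle E\rangle$. It leaves $S^{-1}TS+O(1/\mu)+O(1/\nu)$, where the $O(1/\mu)$ term depends on $\nu$ only through $\tau$.

As $\nu\to\infty$, this converges in the sense $\rightharpoonup$ to its mean over $\sigma$ and $\tau$. Indeed, the proof of Lemma 1(c) applies first in $\sigma$, since $\dot\tau/\dot\sigma=O(1/\nu)$, and then in $\tau$. The matrix $S=I+O(1/\mu)$ is independent of $\sigma$, and $\langle\hat E\rangle=0$. The limit is therefore
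$$\langle F'\rangle+\frac{\kappa^2}{2r_1}\langle\tilde E\hat E\rangle+O(1/\mu). \tag{6}$$

Direct multiplication gives $(P^\pm)^2=0$ and $[P^+,P^-]=\gamma H$. Since $\langle\tilde v\hat u\rangle=-\langle\tilde u\hat v\rangle$, we get $\langle\tilde E\hat E\rangle=\langle\tilde u\hat v\rangle\gamma H$. Expanding the exponentials and using $\hat p=\sin\sigma-\frac12a_1\cos2\sigma$,
$$\langle\tilde u\hat v\rangle=\frac{\varepsilon^3}{r_1^3}\langle p^2\hat p\rangle+O(\varepsilon^4)=\frac{3a_1\varepsilon^3}{8r_1^3}+O(\varepsilon^4).$$
Thus (6) tends to $F+\frac3{16}a_1a_2^2r_1^{-4}\gamma H$. Apply Lemma 1(b) at each limit and rescale $a_1$.

*The case $l\ge3$.* Choose $k_l=\varepsilon\nu a_l\cos\nu\phi_l$, and change coordinates by $e^{\delta P_l}$ with $\delta=\varepsilon a_lr_l^{-1}\sin\nu\phi_l$. For fixed $k_1,\dots,k_{l-1}$, the limit as $\nu\to\infty$ is
$$F^\varepsilon+\sum_{j<l}k_jP_j^\varepsilon,\qquad P_j^\varepsilon=\langle e^{-\delta P_l}P_je^{\delta P_l}\rangle,$$
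where $F^\varepsilon=F+O(\varepsilon)$ does not depend on those gains.

For each $j<l$, at least one of $c_lb_j$ and $c_jb_l$ vanishes identically. Hence $P_j^\varepsilon=b_j^\varepsilon c_j^\varepsilon$, where
$$b_j^\varepsilon=(I+(h-1)P_l)b_j,\qquad c_j^\varepsilon=c_j(I+(h-1)P_l),$$
$$h=\langle e^{\pm\delta}\rangle=1+\frac{\varepsilon^2a_l^2}{4r_l^2}+O(\varepsilon^4).$$
It follows that $c_i^\varepsilon b_j^\varepsilon=c_ib_j+(h^2-1)(c_ib_l)(c_lb_j)$. Only the pairing with $(i,j)=(1,l-1)$ changes. The new vectors satisfy the hypotheses for $l-1$, with $\gamma^\varepsilon=(h^2-1)\gamma$.

Apply the induction hypothesis with $2a_1/\varepsilon^2$ in place of $a_1$. As $\varepsilon\to0$, we have $H^\varepsilon\to H$ and $2\varepsilon^{-2}(h^2-1)\to a_l^2r_l^{-2}$ uniformly. Lemma 1(b) completes the proof. ∎

## IV. Main result

**Theorem 1.** Consider any plant (1) and any $\rho\ge1$.

(a) Every exponent $\lambda>\lambda_*$ can be achieved on $\mathcal K_\rho$ with one first-order station in each non-inert block, all other stations being memoryless.

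(b) In every block whose active stations contain a regular cycle, all stations in (a) can be taken memoryless.

(c) No finite-dimensional linear time-varying local controllers achieve an exponent below $\lambda_*$, even with a perfect common clock.

**Corollary 1.** Let $m\ge2$, and let $CB$ be irreducible with a regular cycle, for example an irreducible H-matrix. For every $\rho\ge1$, memoryless stations can achieve a negative exponent on $\mathcal K_\rho$ if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable. If the plant is minimal, they can achieve every exponent.

*Proof of Theorem 1.* Give zero gain to stations that are active on no block, and attach each controller state to the block of its station. By (3), the closed loop is block triangular with bounded entries. Its value of $\Lambda$ is the maximum over the diagonal blocks, and each diagonal block involves only its own active stations. For (a) and (b), it therefore suffices to achieve every exponent when the plant is a single non-inert block.

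*Step 1: proof of (a).* Number the stations so that $N_1\ne0$. Apply Proposition 1 with $d=1$, $F_1=0$, $U=C_1$, $V=B_1$, and with $F_2$ the signal from Lemma 2. The matrix in (5) is then the closed loop with a first-order controller at station 1.

*Step 2: directions generated by a regular cycle.* Number the cycle $1,\dots,l$, and rescale its inputs so that $g_{jj}=1$. Its submatrix is nonsingular, so
$$\mathbb R^n=\mathrm{span}(B_1,\dots,B_l)\oplus\bigcap_{j\le l}\ker C_j .$$
Choose an adapted basis with $B_1=e_1$ and $C_1=e_1^T$. The matrices $B_jC_i$ with $i,j\le l$ span the upper left $l\times l$ corner, which we identify with $\mathfrak{gl}_l$. Define
$$J(F)=\inf_{k_j\text{ periodic}}\Lambda\Big(F+\sum_{j\le l}k_j(\phi_j)N_j\Big).$$

Call a signal $X$ *free* if $J(F)\le J(F+aX)$ for every signal $F$ and every trigonometric polynomial $a(\phi_1,\dots,\phi_l)$. Replacing $(F,a)$ by $(F+aX,-a)$ shows that equality then holds. Free signals form a vector space that is closed under multiplication by trigonometric polynomials. By Lemma 1(b), it is closed under uniform limits. By Lemma 1(d),
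$$X\text{ free}\quad\Longrightarrow\quad r_j^{-1}[N_j,X]\text{ free}\qquad(j\le l). \tag{7}$$

Every trigonometric polynomial is a finite sum of products $a_1a_2^2\cdots a_l^2$, because $4a=(a+1)^2-(a-1)^2$. So Lemma 3, with $P_j=N_j$ and $\gamma\ne0$, shows that $wH$ is free. The matrix $H$ is traceless. It is nonzero because $Q=(B_2-g_{12}B_1)(C_2-g_{21}C_1)\ne0$.

The Lie algebra $\mathfrak g$ generated by $N_1,\dots,N_l$ is $\mathfrak{gl}_l$. To see this, fix $i\le l$, and put $P=N_i$ and $\mathcal R=\{v:vC_i\in\mathfrak g\}$. This space contains $B_i$. The map $X\mapsto(I-P)XP$ equals $\frac12(\mathrm{ad}_P^2-\mathrm{ad}_P)$, so it preserves $\mathfrak g$. For $v\in\mathcal R$, it sends $[N_j,vC_i]$ to
$$(I-P)\big(N_jv-(C_iN_jB_i)v\big)C_i .$$
Hence $N_jv\in\mathcal R$. Going round the cycle gives $B_j\in\mathcal R$ for all $j\le l$, as required.

*Step 3: removal of the unknown rates.* We use polynomial approximation, as in ensemble control [12]. For $0\le q\le l$, let $\mathcal I_q$ consist of the constant $X\in\mathfrak{sl}_l$ with the following property: for some monomial $w_X$ in $r_1^{-1},\dots,r_l^{-1}$, the signal $f(r_1,\dots,r_q)w_XX$ is free for every smooth $f$.

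By (7), $\mathcal I_q$ is invariant under each $\mathrm{ad}_{N_j}$. Its span is therefore an ideal, and equals $0$ or $\mathfrak{sl}_l$. We know that $H\in\mathcal I_0$.

Suppose $q<l$ and $\mathcal I_q$ spans $\mathfrak{sl}_l$. Choose $X\in\mathcal I_q$ with $X'=[N_{q+1},X]\ne0$. Since $N_{q+1}$ is idempotent, $\mathrm{ad}_{N_{q+1}}^2X'=X'$. By (7), all signals
$$f(r_1,\dots,r_q)\,w_X\,r_{q+1}^{-1-2s}X',\qquad s=0,1,2,\dots,$$
are free. The Weierstrass theorem gives $X'\in\mathcal I_{q+1}$.

Thus $\mathcal I_l$ spans $\mathfrak{sl}_l$, and at this stage the monomials can be absorbed into $f$. By uniform approximation, every $\mathfrak{sl}_l$-valued signal depending on $\phi_1,\dots,\phi_l,r_1,\dots,r_l$ is free. Since $N_1=e_1e_1^T$, we obtain:

$(*)$ $J(F)$ is unchanged if we add to the upper left $2\times2$ block of $F$ a signal depending on $(\phi_1,r_1)$ whose trace depends on $\phi_1$ only.

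*Step 4: two plant states replace the controller state.* Take the signal from Lemma 2 and write it as
$$F=\begin{pmatrix}F_1&U\\V&F_2\end{pmatrix}$$
with $F_1$ of size $2\times2$. If $U\Phi_{F_2}(t,0)z\equiv0$, then $x=(0,\Phi_{F_2}(t,0)z)$ solves $\dot x=Fx$ and has $C_1x\equiv0$. Hence $z=0$. The adjoint argument gives the other half of (4). By Proposition 1, it remains to show that $J(F)$ is at most (5) for all periodic $Z,\alpha,\beta$.

Let $\chi(\sigma)$ and $\psi(\sigma,\phi_1,r_1)$ be smooth, periodic in the angles, and of zero mean in $\sigma$. Put
$$\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \zeta=\exp(\chi r_1^{-1}I_2+\psi\Omega),\qquad\sigma=\nu\phi_1 .$$
By $(*)$, we may add
$$\nu\chi'I_2+r_1(\nu\psi_\sigma+\psi_{\phi_1})\Omega+\zeta Z\zeta^{-1}$$
to $F_1$. The change of coordinates $\zeta\oplus I$ then gives
$$\begin{pmatrix}\zeta^{-1}F_1\zeta+Z+\dot r_1(\chi r_1^{-2}I_2-\psi_{r_1}\Omega)&\zeta^{-1}U\\V\zeta&F_2\end{pmatrix}.$$
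The term containing $\dot r_1$ has zero mean in $\sigma$. By Lemma 1,
$$J(F)\le\Lambda\begin{pmatrix}\langle\zeta^{-1}F_1\zeta\rangle+Z&\langle\zeta^{-1}\rangle U\\V\langle\zeta\rangle&F_2\end{pmatrix}. \tag{8}$$

We first choose $\chi,\psi$ as step functions. Let $\chi=\chi_0$ for $|\sigma|<\pi/2$, and $\chi=-\chi_0$ on the rest of $(-\pi,\pi)$. For $p_\pm\in(-1,1)$, let $\psi$ be odd in $\sigma$, equal to $\pi$ on
$$\Big(\tfrac\pi4(1+p_+),\ \pi-\tfrac\pi4(1+p_-)\Big),$$
and zero on the rest of $(0,\pi)$. Then $\zeta$ is a scalar matrix, so $\zeta^{-1}F_1\zeta=F_1$, and
$$\langle\zeta^{\pm1}\rangle=\tfrac12\big(p_+e^{\pm\chi_0/r_1}+p_-e^{\mp\chi_0/r_1}\big)I_2 .$$
For large $\chi_0$, the linear equations $\langle\zeta^{-1}\rangle=\alpha I_2$ and $\langle\zeta\rangle=\beta I_2$ have a smooth solution $p_\pm(\phi_1,r_1)$ with values in $(-1,1)$.

Now mollify $\chi$ and $\psi$ in $\sigma$. The results are smooth in all variables, uniformly bounded, and of zero mean. They differ from the step functions on sets of uniformly small measure. Hence the matrix in (8) converges uniformly to the one in (5), and Lemma 1(b) proves (b).

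*Step 5: proof of (c).* Return to the full plant, and let block $s$ be inert. For each $i$, either $B_i\in E_{s-1}$ or $C_iE_s=0$. Consider the closed-loop states for which $x\in E_s$ and the controller of every station with $B_i\notin E_{s-1}$ is at rest. These states form an invariant subspace. On it, $x$ modulo $E_{s-1}$ obeys $\dot x=Ax$, whatever the controllers are. ∎

*Proof of Corollary 1.* Necessity holds even for centralized controllers. For sufficiency, a closed walk through all stations shows that they are active on one block $s$. By (3), the eigenvalues on lower blocks are unobservable and those on higher blocks are uncontrollable. So $\lambda_*<0$ for a stabilizable and detectable plant, and $\lambda_*=-\infty$ for a minimal one. Apply Theorem 1(b). ∎

**Remark 1.**

- *Jitter.* If $\lambda<0$ is achieved, choose $T$ with $Me^{\lambda T}\le\frac14$. By continuous dependence, there is an $\varepsilon>0$ such that stability persists for all measurable clocks that stay, on each interval $[qT,(q+1)T]$, within $\varepsilon$ of some member of $\mathcal K_\rho$. This $\varepsilon$ depends on the design.
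- *Dependence on $\rho$.* Suppose the same memoryless gains and the same constants $M$ and $\lambda<0$ work for every $\rho$. Taking $\phi_i=t/\rho$ and $\rho\to\infty$ shows that a constant diagonal gain stabilizes the plant.
- *Size of the gains.* The theorem is an existence result. The proof uses large and fast gains of both signs, and gives no useful bound on them or on $M$.

## V. Discussions and comparisons with other solutions

### A. Two examples

One might try to avoid the clock problem by letting only one gain vary. This is not always possible. The plant
$$A=\mathrm{diag}(1,0,-1),\qquad B=\begin{pmatrix}0&1\\1&0\\2&2\end{pmatrix},\qquad C=\begin{pmatrix}1&-2&0\\0&1&-1\end{pmatrix}$$
is minimal, and $CB=\begin{pmatrix}-2&1\\-1&-2\end{pmatrix}$ is an irreducible Hurwitz H-matrix.

If $k_1$ is constant, then $e^t(1+2k_1,\,k_1,\,k_1)^T$ is a solution for every $k_2(t)$. If $k_2$ is constant, then $q=(2+2k_2,\,2k_2,\,-k_2)x$ obeys $\dot q=q$ for every $k_1(t)$. So $1$ is a fixed mode, and both gains must vary. By Corollary 1, they can still give any decay rate on any $\mathcal K_\rho$.

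Some condition on $CB$ is needed for memoryless control. Let $A$ be the $3\times3$ matrix of ones and $B=-C^T=(e_1\ e_2)$, so that $CB=-I_2$. This plant is a single block, and $\lambda_*=-\infty$. For all diagonal gains, the positive orthant is invariant and $\dot x_3\ge x_3$ on it. Hence the controller state in Theorem 1(a) cannot always be removed, even with a common clock. The example also shows that irreducibility cannot be dropped from the H-matrix case of Corollary 1.

### B. Comparison with solutions in the literature

Sun [2] obtains stability for a large and explicit family of gains, assuming minimum phase and a Hurwitz H-matrix. For irreducible $CB$ with $m\ge2$, Corollary 1 weakens the conditions for the existence of a stabilizing gain to stabilizability and detectability, which are necessary. The periodic designs in [13], [14] use a single scalar gain, so synchronization does not arise there.

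In [4], the controlling station is given the control laws of the other stations as functions of the common time. Theorem 1 removes fixed modes when no station knows the present value of another station's gain. It also needs at most one controller state per block. Wakaiki, Okano and Hespanha [15] study a different clock problem, namely a bounded constant offset between the sensor and the controller of one sampled loop.

Two further ideas are related to our tools. Miller [16] uses linear periodic controllers to handle large plant uncertainty, as Proposition 1 does. Dos Santos and San Martin [17] show that suitable $SL(2)$ subgroups force controllability on simple Lie groups, which parallels the role of the $2\times2$ block in Step 4.

## VI. Conclusion

For plants with scalar channels and clocks satisfying (2) with a known $\rho$, a common clock does not improve the infimal exponent of linear decentralized feedback. Memoryless gains suffice when every non-inert block contains a regular cycle. In particular, they suffice when $m\ge2$ and $CB$ is an irreducible H-matrix.

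We do not know whether a common clock can help memoryless gains on blocks without a regular cycle. The case of clock rates that are merely measurable in $[1/\rho,\rho]$, for a prescribed $\rho$, also remains open.
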